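\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}_n}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\dn}[1]{\lVert#1\rVert'_{\phi}}
\newcommand{\ga}[1]{\lvert#1\rvert_c}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\dist}{dist}

\title[Saddle Points of Linear Inverse Problems]{On Saddle Points of Linear Inverse Problems without Strict Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

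\begin{document}

\begin{abstract}
In this article we study min-max reformulations of error constrained Linear Inverse Problems (LIP) in which the measurement map appears only through bilinear terms. The reformulation of Sheriff and Chatterjee has one such term, and it has no saddle point when the error ball is tangent to the image of the map. We give an explicit convex-concave reformulation with three terms that has the same value, recovers the same solutions, and has a saddle point for every feasible LIP. We prove that three terms are necessary, for every admissible cost and even if convexity is dropped. For some non-Euclidean error norms, no finite number of terms suffices. For strictly feasible problems we determine, up to an absolute constant, the deterministic dimension-free complexity of computing an approximate saddle point as tangency is approached.
\end{abstract}

\maketitle

\section{Introduction}

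In a Linear Inverse Problem one observes a noisy image \(x\) of an unknown signal under a linear map \(\phi\), and wishes to reconstruct the signal. There are usually too few observations to determine it, so one looks for the simplest signal that explains them:
\begin{equation}\label{eq:intro}
\begin{cases}
\text{minimize} & c(f)\\
\text{subject to} & \nm{x-\phi(f)}\le\eps .
\end{cases}
\end{equation}
The cost \(c\) is the \(\ell_1\)-norm in compressed sensing \cite{CRT06,Don06}, the nuclear norm in low rank matrix recovery \cite{RFP10}, and the gauge of an atomic set in general \cite{CRPW12}.

Sheriff and Chatterjee \cite[Theorem 2.10]{SC19}, see also \cite{SC22}, showed that for a gauge \(c\) the problem \eqref{eq:intro} is equivalent to
\begin{equation}\label{eq:intro-minmax}
\min_{c(h)\le1}\ \ \sup_{\ip{\lambda}{x}>\eps\nm{\lambda}}\ \ 2\sqrt{\ip{\lambda}{x}-\eps\nm{\lambda}}-\ip{\lambda}{\phi(h)} .
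\end{equation}
This is a saddle point form of gauge duality \cite{Fre87,FMP14}. Its domains do not depend on \(\phi\), and its objective is affine in \(\phi\). These two features make it useful in dictionary learning, where \(\phi\) is itself a variable.

Their theorem has one exceptional case. If the error ball only touches \(\image(\phi)\), the LIP has a solution but \eqref{eq:intro-minmax} has no saddle point. The smooth and the strongly concave reformulations later derived from \eqref{eq:intro-minmax} by Sheriff, Redel and Mohajerin Esfahani \cite{SRM22} exclude this case by assumption. The constants in their \(O(1/k^2)\) rates blow up as it is approached.

For one fixed \(\phi\), tangency can be removed by projecting \(x\) onto \(\image(\phi)\), which is a step of facial reduction \cite{BW81}. However, this projection is a nonlinear and discontinuous function of \(\phi\), so the affine structure is lost. The extended duals of Ramana \cite{Ram97}, Pataki \cite{Pat13} and Hu \cite{Hu26} attain their values without a constraint qualification, but their constraints depend on the data. A saddle point over fixed domains requires multipliers for those constraints as well, and dual attainment does not supply them.

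We remove the exceptional case while keeping both features of \eqref{eq:intro-minmax}, and we find the exact price of doing so. Theorem \ref{thm:main} gives a reformulation with three bilinear terms in \(\phi\) that has a saddle point whenever the LIP is feasible. Theorem \ref{thm:three} shows that two terms never suffice, whatever the domains and the rest of the objective may be. One of our variables is a facial reduction certificate, a device taken from \cite{BW81,Ram97}. We use it to switch on the normal equations of least squares, and this gives attainment for both players.

Theorem \ref{thm:complexity} treats problems that are strictly feasible but may be close to tangency. It gives matching upper and lower bounds on the work needed to solve \eqref{eq:intro-minmax} approximately, and hence to find an exactly feasible, nearly optimal point of \eqref{eq:intro}. The algorithm is the inexact Newton level-set method of \cite{BF08,ABDFR19}, stopped by the duality gap of \eqref{eq:intro-minmax}. The general analysis in \cite{ABDFR19} loses a logarithmic factor, and it recovers feasibility from a known strictly feasible point. Zhang and Lan \cite{ZL22} give tight bounds without this logarithm for smooth constraints, using a linearly constrained proximal step and allowing a constraint violation. Our contribution here is the sharp bound under exact feasibility.

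Section \ref{sec:results} sets up the problem and states the three theorems, and Section \ref{sec:proofs} proves them.

\section{Formal problem statement and main results}\label{sec:results}

Let \(\HH\) be a real Hilbert space of dimension \(n\). We write \(B(z,t)\) and \(B[z,t]\) for its open and closed balls. We work under the hypotheses of \cite{SC19}.

\begin{assumption}\label{ass:cost}
The cost \(c:\R^K\longrightarrow[0,+\infty[\) is positively homogeneous of some order \(p>0\), and the set \(V_c\coloneqq\{f:c(f)\le1\}\) is convex and compact.
\end{assumption}

Thus \(\ga{f}\coloneqq c(f)^{1/p}\) is the gauge of \(V_c\). It is finite and convex, so \(0\) is an interior point of \(V_c\). Given a linear map \(\phi:\R^K\longrightarrow\HH\), numbers \(\eps,\delta\ge0\) and \(x\in\HH\), the LIP is
\begin{equation}\label{eq:LIP}
\begin{cases}
\underset{(\cc,f)}{\text{minimize}} & \cc^p\\
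\text{subject to} & \ga{f}\le\cc,\quad \nm{x-\phi(f)}\le\eps+\delta\cc .
\end{cases}
\end{equation}
For \(\delta=0\) this is \eqref{eq:intro}. We assume \(\nm{x}>\eps\) throughout, since otherwise \((0,0)\) is optimal. Let \(\cc_\phi\in\,]0,+\infty]\) be the least feasible \(\cc\), and let \(F_\delta(\phi,x,\eps)\) be the set of optimal \(f\). Define
\begin{gather*}
a_0(\lambda)\coloneqq\ip{\lambda}{x}-\eps\nm{\lambda},\qquad
\dn{\lambda}\coloneqq\delta\nm{\lambda}+\max_{h\in V_c}\ip{\lambda}{\phi(h)},\\
\Lambda_\delta(\phi,x,\eps)\coloneqq\{\lambda\in\HH:\dn{\lambda}=1,\ a_0(\lambda)=\cc_\phi\}.
\end{gather*}
For \(h\in V_c\), let
\[
\eta_h\coloneqq\inf\{\theta\ge0:\nm{x-\theta\phi(h)}\le\eps+\delta\theta\},
\]
with \(\inf\emptyset=+\infty\). It follows from \eqref{eq:LIP} that \(\eta_h\ge\cc_\phi\). For a feasible LIP, equality holds exactly when \(\cc_\phi h\in F_\delta(\phi,x,\eps)\).

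\begin{definition}
Let \(y_0\) be the orthogonal projection of \(x\) onto \(\image(\phi)\), and let \(\mu_0\coloneqq x-y_0\). The LIP is \emph{tangential} if \(\delta=0\) and \(\nm{\mu_0}=\eps>0\).
\end{definition}

The error constraint of a tangential LIP is equivalent to \(\phi(f)=y_0\).

\subsection{Main results and discussion}

Fix \(r>0\) and \(q\in\,]0,1[\), and put
\[
\Theta(\eta)\coloneqq(1-q)(q^qr)^{\frac1{1-q}}\,\eta^{\frac q{1-q}},\qquad
\kappa\coloneqq(rq)^{\frac1{1-q}}\,\cc_\phi^{\frac q{1-q}} .
\]
The main theorem of \cite{SC19} concerns the problem
\begin{equation}\label{eq:old}
\min_{h\in V_c}\ \sup_{a_0(\lambda)>0}\ \LL^0(h,\lambda),\qquad
\LL^0(h,\lambda)\coloneqq r\,a_0(\lambda)^q-\delta\nm{\lambda}-\ip{\lambda}{\phi(h)} .
\end{equation}
It states that the value is \(\Theta(\cc_\phi)\), and that for a feasible LIP the saddle points form the set \(\cc_\phi^{-1}F_\delta(\phi,x,\eps)\times\kappa\Lambda_\delta(\phi,x,\eps)\). This set is empty in the tangential case.

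\subsubsection{A min-max formulation that always has a saddle point}

Our minimizing variable is \(u=(h,g,\mu)\in U\coloneqq V_c\times\R^K\times\HH\). Our maximizing variable is \(\omega=(\lambda,\xi,\nu,w)\in\HH^3\times\R^K\), restricted to the convex set \(W\) given by
\[
a(\omega)\coloneqq\ip{\lambda}{x}-\eps\nm{\lambda-\xi}>0,\qquad
\max\{\eps\nm{\nu},\nm{w}\}\le\ip{\nu}{x},\qquad \delta\nu=0 .
\]
Neither set depends on \(\phi\). The objective is
\begin{equation}\label{eq:new}
\LL(u,\omega)\coloneqq r\,a(\omega)^q-\delta\nm{\lambda}-\ip{\lambda}{\phi(h)}-\ip{\nu}{\phi(g)}+\ip{\mu}{\phi(w)-\xi}.
\end{equation}
It is affine in \(u\) and concave in \(\omega\). It equals \(\LL^0\) when \(\xi\), \(\nu\) and \(w\) vanish.

\begin{theorem}\label{thm:main}
Let \(c\) satisfy Assumption \ref{ass:cost}, let \(\eps,\delta\ge0\) and \(\nm{x}>\eps\), and let \(\phi\) be any linear map.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
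\item For every \(h\in V_c\),
\[
\min_{g,\mu}\ \sup_{\omega\in W}\LL\big((h,g,\mu),\omega\big)=\sup_{a_0(\lambda)>0}\LL^0(h,\lambda)=\Theta(\eta_h),
\]
and the minimum is attained. Hence \(\min_U\sup_W\LL=\Theta(\cc_\phi)\). If the LIP is feasible, the \(h\)-components of the minimizers form the set \(\cc_\phi^{-1}F_\delta(\phi,x,\eps)\).

\item The function \(\LL\) has a saddle point on \(U\times W\) if and only if the LIP is feasible. In that case, the saddle points are the pairs formed by a minimizer in {\rm(i)} and a point of the following non-empty set \(W^*\).
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item If the LIP is not tangential, \(W^*\) consists of the points \((\lambda,0,\nu,0)\) with \(\lambda\in\kappa\Lambda_\delta(\phi,x,\eps)\). Here \(\nu\in\ker\phi^\top\) is arbitrary if \(\eps=\delta=0\), and \(\nu=0\) otherwise.
\item If the LIP is tangential, \(W^*\) consists of the points
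\[
\big(\phi(w)+\alpha\mu_0,\ \phi(w),\ \beta\mu_0,\ w\big)
\]
with \(\phi(w)\in\kappa\Lambda_0(\phi,y_0,0)\), \(\alpha\ge0\) and \(\beta\ge\nm{w}/\eps^2\).
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
Minimization over \(g\) forces \(\phi^\top\nu=0\). For a feasible LIP, the constraints of \(W\) then allow \(w\ne0\) only in the tangential case. There \(w\) acts as a multiplier for the normal equations \(\phi^\top(x-\phi(f))=0\), which describe the feasible set. So one need not know beforehand which case occurs.
\end{remark}

\begin{remark}
Take \(c(f)=|f|\), \(\phi(f)=(f,0)\), \(x=(1,1)\), \(\eps=1\), \(\delta=0\), \(r=2\) and \(q=1/2\). The value is \(1\), and \eqref{eq:old} has no saddle point. A saddle point of \eqref{eq:new} is given by \(h=w=1\), \(g=0\), \(\mu=\nu=(0,1)\) and \(\lambda=\xi=(1,0)\).
\end{remark}

\subsubsection{The least number of bilinear terms}

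Could a different choice of domains or objective achieve the same with fewer terms? We allow arbitrary choices.

\begin{definition}\label{def:rep}
Let \(\delta=0\), and fix \(c\), \(x\) and \(\eps\). Consider a family of functions
\[
\LL_\phi(u,\omega)=\Psi(u,\omega)+\sum_{i=1}^{m_1}\ip{\lambda_i(\omega)}{\phi(f_i(u))}+\sum_{i=1}^{m_2}\ip{\mu_i(u)}{\phi(w_i(\omega))}
\]
on a product \(U\times W\). The sets \(U,W\), the maps \(f_i,\lambda_i,\mu_i,w_i\) and the function \(\Psi:U\times W\longrightarrow[-\infty,+\infty]\) are arbitrary, but do not depend on \(\phi\). The family is a \emph{saddle representation with \(m_1+m_2\) terms} if there is a continuous, strictly increasing \(\vartheta:\,]0,+\infty[\,\longrightarrow\R\) such that \(\LL_\phi\) has a saddle point with value \(\vartheta(\cc_\phi)\) whenever \(\cc_\phi<+\infty\).
\end{definition}

\begin{theorem}\label{thm:three}
\leavevmode
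\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Let \(n\ge3\), \(K\ge2\) and \(0<\eps<\nm{x}\). For every cost satisfying Assumption \ref{ass:cost}, the least number of terms in a saddle representation is exactly three.
\item Let \(c\) be the \(\ell_1\)-norm on \(\R^2\), \(x=(2,0,0)\) and \(\eps=1\). There is a norm on \(\R^3\) such that \eqref{eq:intro}, with the error measured in this norm, has no saddle representation with finitely many terms.
\end{enumerate}
\end{theorem}

\begin{remark}
The value formula for \eqref{eq:old} extends to every error norm, as noted in \cite{SC19}. Assertion (ii) shows that Theorem \ref{thm:main} cannot be extended so far, even with more terms.
\end{remark}

\subsubsection{Computing a saddle point near tangency}

Now let \(\delta=0\) and \(\nm{\mu_0}<\eps\), which is the setting of \cite{SRM22}. All solutions \(f^*\) have the same image \(y^*\), by Proposition \ref{prop:known} below. Given a known bound \(L\ge\nm{\phi}\), put
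\[
R\coloneqq\max_{h\in V_c}\nm{h},\qquad M\coloneqq LR\,\cc_\phi,\qquad Y\coloneqq\nm{y^*},\qquad d\coloneqq\frac{\ip{x-y^*}{y^*}}{Y}.
\]
The number \(d\in\,]0,\eps]\) is half the length of the chord that the line \(\R y^*\) cuts from \(B[x,\eps]\). Since \(d^2\le\eps^2-\nm{\mu_0}^2\), it tends to zero as tangency is approached.

For \(\tau\in\,]0,1]\), we call \((h,\lambda)\in V_c\times\HH\) a \emph{\(\tau\)-saddle point} if
\[
a_0(\lambda)>0\qquad\text{and}\qquad \eta_h\le(1+\tau)\,\frac{a_0(\lambda)}{\dn{\lambda}} .
\]
The last fraction is at most \(\cc_\phi\), by \eqref{eq:weak} below. Hence \(f=\eta_hh\) is exactly feasible, with \(\ga{f}\le(1+\tau)\cc_\phi\). For \(r=2\) and \(q=1/2\), the duality gap in \eqref{eq:old} is at most \(\tau\cc_\phi\) after rescaling \(\lambda\).

\begin{theorem}\label{thm:complexity}
Let \(T\coloneqq M/d+M/\sqrt{dY\tau}\).
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
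\item The algorithm of Section \ref{sec:algorithm} finds a \(\tau\)-saddle point in at most \(C(1+T)\) iterations, where \(C\) is an absolute constant. Its only numerical inputs are \(x,\eps,L,\tau\). Each iteration uses a bounded number of products with \(\phi\) and \(\phi^\top\), projections onto \(V_c\), and evaluations of the support function of \(V_c\).
\item Let \(M,Y,d,\eps>0\) satisfy \(5d\le Y\le M/2\) and \(2d\le\eps\), and let \(\tau\in\,]0,1]\). There are dimensions \(n,K\), a norm \(c\), a vector \(x\) and a bound \(L\) with the following property. Every deterministic algorithm that accesses \(\phi\) through fewer than \(\lfloor T/24\rfloor\) products with \(\phi\) or \(\phi^\top\) fails, for some \(\phi\) with these parameters, to return a feasible \(f\) with \(c(f)\le(1+\tau)\cc_\phi\).
\end{enumerate}
\end{theorem}

\begin{remark}
Take \(p=1\) and \(L=\nm{\phi}\). The smoothness constant in \cite[Remark 2.11]{SRM22} is at least \(\eps^2\cc_\phi^3L^2/(d^3Y)\). The usual accelerated bound computed from it is therefore of order at least \((\eps/d)\,M/\sqrt{dY\tau}\), and it requires a lower estimate of \(d\). Theorem \ref{thm:complexity} removes the unbounded factor \(\eps/d\) from this term, and needs neither that estimate nor a feasible starting point. The other term, \(M/d\), is the unavoidable cost of exact feasibility. The lower bound is a worst case over costs and dimensions. Special sets \(V_c\) can allow faster methods; see \cite{Ouy26} for quadratics on the \(\ell_1\)-ball.
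\end{remark}

\section{Theory, discussion and proofs}\label{sec:proofs}

We use the following facts from \cite[Lemma 3.4 and Proposition 3.10]{SC19}.\footnote{The definition of \(\Lambda_\delta\) printed in \cite{SC19} also asks that \(\nm{\lambda}>\eps\). That condition plays no part in the proofs there, and we omit it.}

\begin{proposition}[Sheriff and Chatterjee]\label{prop:known}
Let the LIP be feasible, with \(\nm{x}>\eps\).
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item The set \(\Lambda_\delta(\phi,x,\eps)\) is empty if and only if the LIP is tangential.
\item If \(\eps=\delta=0\), this set meets \(\image(\phi)\).
\item If \(\delta=0\) and \(\nm{\mu_0}<\eps\), all solutions have the same image \(y^*\). Moreover, \(\nm{x-y^*}=\eps\), and a positive multiple of \(x-y^*\) lies in \(\Lambda_0(\phi,x,\eps)\).
\end{enumerate}
\end{proposition}

\subsection{Existence of saddle points}

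For \(0<\eta<+\infty\), differentiation shows that
\begin{equation}\label{eq:scalar}
\max_{a>0}\,(ra^q-a/\eta)=\Theta(\eta),\quad\text{attained only at }a=(rq\eta)^{\frac1{1-q}} .
\end{equation}
The next lemma is the separation argument of \cite{SC19}. We include a proof that also covers infinite values.

\begin{lemma}\label{lem:sep}
Let \(S\subset\HH\) be non-empty, compact and convex, with support function \(\sigma\). Let \(\eta\coloneqq\inf\{\theta\ge0:\theta S\cap B[x,\eps]\ne\emptyset\}\). Then
\[
\sup_{a_0(\lambda)>0}\big(r\,a_0(\lambda)^q-\sigma(\lambda)\big)=\Theta(\eta).
\]
If \(\eta<+\infty\), then also \(a_0(\lambda)\le\eta\,\sigma(\lambda)\) for all \(\lambda\).
\end{lemma}

\begin{proof}
We have \(\eta>0\) because \(\nm{x}>\eps\). If \(\eta\) is finite, compactness gives a point \(y\in\eta S\cap B[x,\eps]\). Then \(a_0(\lambda)\le\ip{\lambda}{y}\le\eta\sigma(\lambda)\), and \eqref{eq:scalar} bounds the supremum by \(\Theta(\eta)\).

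For \(0<\theta<\eta\), the compact convex set \([0,\theta]\cdot S\) misses \(B[x,\eps]\). Strict separation gives \(\lambda\) with \(a_0(\lambda)>\max\{0,\theta\sigma(\lambda)\}\). By scaling \(\lambda\) and using \eqref{eq:scalar}, we see that the supremum is at least \(\Theta(\theta)\). Now let \(\theta\) increase to \(\eta\).
\end{proof}

The choice \(S=B[\phi(h),\delta]\) gives \(\sup_\lambda\LL^0(h,\lambda)=\Theta(\eta_h)\). For a feasible LIP, the choice \(S=\phi(V_c)+B[0,\delta]\) gives
\begin{equation}\label{eq:weak}
a_0(\lambda)\le\cc_\phi\dn{\lambda}\qquad\text{for all }\lambda\in\HH .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textsf{The minimizing player.} Fix \(h\in V_c\), and write \(\eta=\eta_h\). The points \(\omega=(\lambda,0,0,0)\) show that \(\sup_W\LL\ge\Theta(\eta)\) for all \(g\) and \(\mu\). This proves the first claim of (i) when \(\eta=+\infty\).

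Let \(\eta<+\infty\). Choose \(y\) with \(\nm{x-y}\le\eps\) and \(\nm{y-\eta\phi(h)}\le\delta\eta\), and set \(\mu\coloneqq(x-y)/\eta\). For \(\omega\in W\),
\begin{align*}
a(\omega)&\le\ip{\lambda}{x}-\ip{\lambda-\xi}{x-y}=\ip{\lambda}{y}+\ip{\xi}{x-y}\\
&\le\eta\big(\ip{\lambda}{\phi(h)}+\delta\nm{\lambda}+\ip{\mu}{\xi}\big).
\end{align*}
Together with \eqref{eq:scalar}, this gives
\[
\LL(u,\omega)\le\Theta(\eta)+\ip{\phi^\top\mu}{w}-\ip{\nu}{\phi(g)} .
\]
It remains to find \(g\) such that \(\ip{\phi^\top\mu}{w}\le\ip{\nu}{\phi(g)}\) on \(W\). Since the LIP is feasible, there are three possibilities.
\begin{itemize}[leftmargin=*]
\item If \(\delta>0\), then \(\nu=0\) and \(w=0\) on \(W\). Take \(g=0\).
\item If \(\delta=0\) and \(\nm{\mu_0}=\eps\), which includes \(\eps=0\), then \(y=y_0\) and \(\phi^\top\mu=0\). Take \(g=0\).
\item If \(\delta=0\) and \(\nm{\mu_0}<\eps\), put \(\zeta\coloneqq1-\nm{\mu_0}/\eps>0\). On \(W\) we have
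\[
\ip{\nu}{y_0}\ge\ip{\nu}{x}-\nm{\mu_0}\nm{\nu}\ge\zeta\ip{\nu}{x}\ge\zeta\nm{w}.
\]
Take any \(g\) with \(\phi(g)=\zeta^{-1}\nm{\phi^\top\mu}\,y_0\).
\end{itemize}
This proves the first claim of (i). The others follow by minimizing \(\eta_h\) over \(V_c\).

\smallskip
\textsf{The maximizing player.} If the LIP is infeasible, the value is \(+\infty\), so the real valued function \(\LL\) has no saddle point. Suppose that it is feasible. Minimizing over \(u\) gives
\[
\mathcal D(\omega)\coloneqq\inf_{u\in U}\LL(u,\omega)=
\begin{cases}
r\,a(\omega)^q-\dn{\lambda}&\text{if }\phi^\top\nu=0\text{ and }\xi=\phi(w),\\
-\infty&\text{otherwise.}
\end{cases}
\]
By (i), a pair \((u,\omega)\) is a saddle point exactly when \(u\) is a minimizer and \(\mathcal D(\omega)=\Theta(\cc_\phi)\). We determine these \(\omega\). Whenever \(\mathcal D(\omega)\) is finite, \(\nu\) is orthogonal to \(y_0\), and therefore
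\begin{equation}\label{eq:switch}
\max\{\eps\nm{\nu},\nm{w}\}\le\ip{\nu}{x}=\ip{\nu}{\mu_0}.
\end{equation}

\textsf{Case 1: the LIP is not tangential.} If \(\delta>0\), then \(\nu=0\). If \(\delta=0\) and \(\nm{\mu_0}<\eps\), then \eqref{eq:switch} forces \(\nu=0\). If \(\eps=\delta=0\), then \(\mu_0=0\), and every \(\nu\in\ker\phi^\top\) is allowed. In all three situations \(w=0\), so \(\xi=0\) and \(a(\omega)=a_0(\lambda)\). By \eqref{eq:weak} and \eqref{eq:scalar},
\begin{equation}\label{eq:chain}
\mathcal D(\omega)\le r\,a(\omega)^q-a(\omega)/\cc_\phi\le\Theta(\cc_\phi).
\end{equation}
Equality holds throughout exactly when \(a(\omega)=\cc_\phi\dn{\lambda}=\kappa\cc_\phi\). This says that \(\lambda\in\kappa\Lambda_\delta(\phi,x,\eps)\), a non-empty set by Proposition \ref{prop:known}(i).

\textsf{Case 2: the LIP is tangential.} By the equality case of the Cauchy--Schwarz inequality, \eqref{eq:switch} says that \(\nu=\beta\mu_0\) with \(\beta\eps^2\ge\nm{w}\). The LIP coincides with the one having data \((\phi,y_0,0)\), and \(y_0\neq0\). We apply \eqref{eq:weak} to that problem and use \(\ip{\xi}{\mu_0}=0\) to get
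\[
a(\omega)=\ip{\lambda}{y_0}+\big(\ip{\lambda-\xi}{\mu_0}-\eps\nm{\lambda-\xi}\big)\le\ip{\lambda}{y_0}\le\cc_\phi\dn{\lambda}.
\]
So \eqref{eq:chain} holds again. Equality holds throughout exactly when \(\lambda=\xi+\alpha\mu_0\) for some \(\alpha\ge0\) and \(\lambda\in\kappa\Lambda_0(\phi,y_0,0)\). Since \(\mu_0\perp\image(\phi)\), the last condition is then equivalent to \(\phi(w)=\xi\in\kappa\Lambda_0(\phi,y_0,0)\). Such a \(w\) exists by Proposition \ref{prop:known}(ii).
\end{proof}

\subsection{Necessity of three terms}

The only consequence of Definition \ref{def:rep} that we need is a comparison between two linear maps.

\begin{lemma}\label{lem:cross}
In a saddle representation, let \((u,\omega)\) and \((\tilde u,\tilde\omega)\) be saddle points for maps \(\phi\) and \(\psi\) with feasible LIPs. Then
\[
\vartheta(\cc_\phi)-\vartheta(\cc_\psi)\le\sum_{i=1}^{m_1}\ip{\lambda_i(\omega)}{(\phi-\psi)f_i(\tilde u)}+\sum_{i=1}^{m_2}\ip{\mu_i(\tilde u)}{(\phi-\psi)w_i(\omega)} .
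\]
\end{lemma}

\begin{proof}
The saddle inequalities give \(\vartheta(\cc_\phi)\le\LL_\phi(\tilde u,\omega)\) and \(\LL_\psi(\tilde u,\omega)\le\vartheta(\cc_\psi)\). Hence \(\Psi(\tilde u,\omega)\) is finite, and it cancels when we subtract.
\end{proof}

\begin{lemma}\label{lem:span}
Consider a saddle representation with \(m_2=0\). Let \((u,\omega)\) be a saddle point for a tangential \(\phi\), and let \(E\) be the span of the vectors \(\lambda_i(\omega)\). Then \(E\) contains \(\mu_0\) and a point of \(\Lambda_0(\phi,y_0,0)\).
\end{lemma}

\begin{proof}
Let \(P\) be the orthogonal projection onto \(E\). Consider the LIP in \(E\) with data \((P\phi,Px,\eps)\). Its feasible set contains the original one. We claim that its least gauge value is still \(\cc_\phi\).

Otherwise it has a feasible point \(f\) with \(\ga{f}<\cc_\phi\). We may assume \(f\ne0\), by averaging with an original solution if necessary. The point \(y\coloneqq x+P(\phi(f)-x)\) lies in \(B[x,\eps]\), and \(Py=P\phi(f)\). Choose \(b\) with \(\ip{b}{f}=1\), and set
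\begin{equation}\label{eq:update}
\psi\coloneqq\phi+(y-\phi(f))\ip{b}{\cdot}.
\end{equation}
Then \(\psi(f)=y\), so \(\cc_\psi<\cc_\phi\). But \(P(\phi-\psi)=0\), so Lemma \ref{lem:cross} gives \(\cc_\phi\le\cc_\psi\). This proves the claim. In particular, \(\nm{Px}>\eps\).

Any point of \(\Lambda_0(P\phi,Px,\eps)\subset E\) would now belong to the empty set \(\Lambda_0(\phi,x,\eps)\). By Proposition \ref{prop:known}(i), the projected LIP is therefore tangential, and
\[
\eps=\dist(Px,\image(P\phi))\le\nm{Px-Py_0}=\nm{P\mu_0}\le\nm{\mu_0}=\eps .
\]
It follows that \(\mu_0\in E\), and that the projected constraint is \(P\phi(f)=Py_0\). Applied to this equality constrained problem, Proposition \ref{prop:known}(ii) gives \(\lambda\in E\) with \(\dn{\lambda}=1\) and \(\ip{\lambda}{y_0}=\cc_\phi\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}(i)]
Three terms suffice by Theorem \ref{thm:main}. Since zero terms may be added, it remains to exclude \(m_1+m_2=2\).

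We first construct some test maps. A finite convex function is differentiable almost everywhere. By homogeneity, \(\ga{\cdot}\) is thus differentiable at some \(h_0\) with \(\ga{h_0}=1\). Its gradient \(b_1\) there is the only vector such that
\begin{equation}\label{eq:b1}
\ip{b_1}{h_0}=1=\max_{h\in V_c}\ip{b_1}{h}.
\end{equation}
Choose \(b_2\ne0\) orthogonal to \(h_0\). Then \(b_1\) and \(b_2\) are linearly independent.

As \(n\ge3\), there are orthonormal vectors \(e_1,e_2\) orthogonal to \(x\). With \(\zeta\coloneqq1-\eps^2/\nm{x}^2\), define for \(\theta\in[0,1]\)
\[
y(\theta)\coloneqq\zeta x+\eps\sqrt\zeta\,(e_1\cos\theta+e_2\sin\theta),\qquad z(\theta)\coloneqq\mathrm e^\theta y(\theta).
\]
The vector \(x-y(\theta)\) has norm \(\eps\), and is orthogonal to the independent vectors \(z(\theta)\) and \(\dot z(\theta)\). Hence the maps
\[
\phi_\theta\coloneqq z(\theta)\ip{b_1}{\cdot}+\dot z(\theta)\ip{b_2}{\cdot},\qquad
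\psi_\theta\coloneqq z(\theta)\ip{b_1}{\cdot}
\]
are both tangential, with \(y_0=y(\theta)\). For either map, feasibility requires \(\ip{b_1}{f}=\mathrm e^{-\theta}\), and \(f=\mathrm e^{-\theta}h_0\) is feasible. By \eqref{eq:b1},
\[
\cc_{\phi_\theta}=\cc_{\psi_\theta}=\mathrm e^{-\theta}.
\]

\textsf{Case 1: \((m_1,m_2)=(0,2)\).} Let \(\psi\coloneqq x\ip{b_1}{\cdot}\), so that \(\cc_\psi=1-\eps/\nm{x}\). Let \(\mu_1,\mu_2\) be the minimizing player's vectors at a saddle point for \(\psi\). Choose \(e\) orthogonal to both, with \(0<\nm{e}<\eps\) and \(\ip{e}{x}\le0\). The LIP for \(\phi\coloneqq(x+e)\ip{b_1}{\cdot}\) is feasible, and Lemma \ref{lem:cross} gives \(\cc_\phi\le\cc_\psi\).

A solution for \(\phi\) has image \(\alpha(x+e)\in B[x,\eps]\) with \(\alpha\le\cc_\phi\). On this ball \(\ip{\cdot}{x}\ge\cc_\psi\nm{x}^2\), with equality only at \(\cc_\psi x\). Since \(0<\ip{x+e}{x}\le\nm{x}^2\), we get \(\alpha\ge\cc_\psi\), and equality would force \(e=0\). Thus \(\cc_\phi>\cc_\psi\), a contradiction.

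\textsf{Case 2: \((m_1,m_2)=(1,1)\).} Let \(\phi\) be tangential, and let \(\lambda,w\) be the maximizing player's vectors at a saddle point. Put \(O\coloneqq\{f:\ga{f}<\cc_\phi\}\). We claim that there are \(f\in O\setminus\R w\) and \(y\in B[x,\eps]\) with \(\ip{\lambda}{\phi(f)}=\ip{\lambda}{y}\).

If \(\phi^\top\lambda=0\), take \(y=y_0\) and any \(f\in O\setminus\R w\). Otherwise \(\ip{\lambda}{\phi(O)}\) and \(\ip{\lambda}{B(x,\eps)}\) are open intervals. If they were disjoint, one of the vectors \(\lambda'=\pm\lambda\) would satisfy \(0<\cc_\phi\dn{\lambda'}\le a_0(\lambda')\). By \eqref{eq:weak}, a multiple of \(\lambda'\) would lie in the empty set \(\Lambda_0(\phi,x,\eps)\). So the intervals meet. The points \(f\in O\) whose value lies in both form a non-empty open set, which is not contained in \(\R w\) because \(K\ge2\). This proves the claim.

Choose \(b\) with \(\ip{b}{f}=1\) and \(\ip{b}{w}=0\), and define \(\psi\) by \eqref{eq:update}. Then \(\cc_\psi<\cc_\phi\), while \((\phi-\psi)^\top\lambda=0\) and \((\phi-\psi)w=0\). This contradicts Lemma \ref{lem:cross}.

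\textsf{Case 3: \((m_1,m_2)=(2,0)\).} For each \(\theta\), fix a saddle point for \(\phi_\theta\) and one for \(\psi_\theta\). Let \(\lambda_i(\theta)\) be the maximizing player's vectors at the first, and \(f_i(\theta)\) the minimizing player's vectors at the second.

By Lemma \ref{lem:span}, the span of \(\lambda_1(\theta),\lambda_2(\theta)\) contains \(x-y(\theta)\) and some \(\lambda\in\Lambda_0(\phi_\theta,y(\theta),0)\). These two non-zero vectors are independent, since only the first is orthogonal to \(y(\theta)\). They therefore form a basis of the span. The vector
\[
\phi_\theta^\top\lambda=\ip{\lambda}{z(\theta)}\,b_1+\ip{\lambda}{\dot z(\theta)}\,b_2
\]
satisfies \eqref{eq:b1}, so it equals \(b_1\). Thus both basis vectors are orthogonal to \(\dot z(\theta)\), and
\begin{equation}\label{eq:blind}
\ip{\lambda_i(\theta)}{\dot z(\theta)}=0\qquad\text{for }i=1,2 .
\end{equation}

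Put \(A(\theta)\coloneqq\sum_i\big(\nm{\lambda_i(\theta)}+|\ip{b_1}{f_i(\theta)}|\big)\) and \(Z\coloneqq\max_{[0,1]}\nm{\ddot z}\). Lemma \ref{lem:cross} for \(\phi_\theta\) and \(\psi_t\), followed by Taylor's formula and \eqref{eq:blind}, gives
\begin{equation}\label{eq:quadratic}
\begin{aligned}
\vartheta(\mathrm e^{-\theta})-\vartheta(\mathrm e^{-t})&\le\sum_{i=1}^2\ip{\lambda_i(\theta)}{z(\theta)-z(t)}\,\ip{b_1}{f_i(t)}\\
&\le Z\,A(\theta)A(t)\,(t-\theta)^2 .
\end{aligned}
\end{equation}

The function \(A\) need not be bounded or measurable. However, the sets \(I_N\coloneqq\{\theta:A(\theta)\le N\}\), \(N\in\mathbb N\), cover \([0,1]\). By Baire's theorem, some \(I_N\) is dense in an open interval. Take \(\theta'<\theta''\) in \(I_N\) within that interval. Then \([\theta',\theta'']\) has partitions of arbitrarily small mesh whose points all lie in \(I_N\). Summing \eqref{eq:quadratic} over such a partition, of mesh \(\Delta\), yields
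\[
\vartheta(\mathrm e^{-\theta'})-\vartheta(\mathrm e^{-\theta''})\le ZN^2\Delta .
\]
The left side is positive and does not depend on \(\Delta\), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}(ii)]
Let \(\chi\) be the Cantor function on \([0,1]\), and put
\[
k(\theta)\coloneqq1+\int_0^\theta\chi(t)\,dt,\qquad \pi(\theta)\coloneqq\big(k(\theta)-\theta\chi(\theta),\ \chi(\theta)\big)\in[0,+\infty[^2 .
\]
The convex hull \(D\) of the points \(\pm\pi(\theta)\) is a symmetric convex body in \(\R^2\). We take the norm on \(\R^3\) whose unit ball is \([-1,1]\times D\). The error ball is then \([1,3]\times D\).

Since \(k\) is convex,
\[
\ip{(1,\theta)}{\pi(t)}=k(t)+(\theta-t)\chi(t)\le k(\theta).
\]
Equality requires \(\chi\) to be constant between \(t\) and \(\theta\), and then \(\pi(t)=\pi(\theta)\). The points \(-\pi(t)\) give non-positive values. So \(\ip{(1,\theta)}{\cdot}\) has maximum \(k(\theta)\) on \(D\), attained only at \(\pi(\theta)\).

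Now let \(\phi_\theta(f)\coloneqq(f_1,\ k(\theta)f_1-\theta f_2,\ f_2)\). A feasible \(f\) satisfies \(f_1\ge1\) and \(k(\theta)f_1\le k(\theta)\). Thus the only feasible point is \((1,\chi(\theta))\), and \(\cc_{\phi_\theta}=1+\chi(\theta)\).

Suppose that a saddle representation exists. Let \(A(\theta)\) be the sum of the Euclidean norms of all the vectors \(f_i(u),\lambda_i(\omega),\mu_i(u),w_i(\omega)\) at a chosen saddle point for \(\phi_\theta\). Lemma \ref{lem:cross} does not involve the error norm, and gives
\[
\big|\vartheta(1+\chi(\theta))-\vartheta(1+\chi(t))\big|\le2A(\theta)A(t)\,|\theta-t| .
\]
So \(\vartheta(1+\chi)\) is Lipschitz on each of the countably many sets \(\{A\le N\}\), and it maps null sets to null sets. But it maps the Cantor set onto the interval \([\vartheta(1),\vartheta(2)]\), a contradiction.
\end{proof}

\subsection{The complexity of computing a saddle point}\label{sec:algorithm}

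Let \(\delta=0\) and \(\nm{\mu_0}<\eps\), and put \(\gamma\coloneqq dY=\ip{x-y^*}{y^*}\). Proposition \ref{prop:known}(iii) gives \(\gamma=a_0(x-y^*)=\cc_\phi\dn{x-y^*}>0\). Define
\[
G(f)\coloneqq\frac{\nm{x-\phi(f)}^2-\eps^2}{2},\qquad
\ell_\lambda(t)\coloneqq\ip{\lambda}{x}-\frac{\nm{\lambda}^2+\eps^2}{2}-t\dn{\lambda}.
\]
Completing squares shows that, for \(t\ge0\) and \(f\in tV_c\),
\begin{equation}\label{eq:minorant}
\ell_\lambda(t)\le G(f)\qquad\text{and}\qquad\ell_\lambda(t)\le a_0(\lambda)-t\dn{\lambda}.
\end{equation}

The gradient of \(G\) is \(L^2\)-Lipschitz. We minimize \(G\) on \(tV_c\) by Nesterov's method, started at \(0\). Each of its iterations uses one gradient and two projections. By \cite[Theorem 2]{Nes05}, after evaluating gradients at \(z_1,\dots,z_k\), it has a point \(f\in tV_c\) with
\[
\frac{k(k+1)}4\,G(f)\le\min_{z\in tV_c}\Big\{\frac{L^2}2\nm{z}^2+\sum_{i=1}^k\frac i2\big(G(z_i)+\ip{\nabla G(z_i)}{z-z_i}\big)\Big\}.
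\]
With \(r_i\coloneqq x-\phi(z_i)\), the \(i\)-th linearization is \(\ip{r_i}{x-\phi(z)}-(\nm{r_i}^2+\eps^2)/2\), which is concave in \(r_i\). Let \(\lambda\) be the average of the \(r_i\) with weights proportional to \(i\). Then
\begin{equation}\label{eq:gap}
G(f)-\ell_\lambda(t)\le2(LRt)^2/k^2 .
\end{equation}
This remains true if \(f\) is the best point found so far, which we assume from now on.

\smallskip
\noindent\textsf{The algorithm.} Set \(t_0=0\), \(f_0=0\) and \(\lambda_0=x\). In stage \(j=1,2,\dots\), let \(t_j\) be the root of \(\ell_{\lambda_{j-1}}\), and run Nesterov's method on \(t_jV_c\). After each iteration, with its current \(f\) and \(\lambda\), do the following.
\begin{enumerate}[leftmargin=*]
\item Put \(h=f/t_j\), and compute \(\eta_h\) from a scalar quadratic equation. If \(\eta_h\le(1+\tau)t_j\), return \((h,\lambda_{j-1})\).
\item Otherwise, if \(\ell_\lambda(t_j)\ge\frac34G(f)\), set \(f_j=f\) and \(\lambda_j=\lambda\). The stage is then \emph{completed}, and the next one begins.
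\end{enumerate}

\begin{lemma}\label{lem:ray}
Let \(G_*\coloneqq\min\{\tau\gamma/16,\ d^2/32\}\). If \(0<t\le\cc_\phi\) and \(f\in tV_c\), then \(G(f)\ge\gamma(1-t/\cc_\phi)\). If in addition \(G(f)\le G_*\), then \(\eta_{f/t}\le(1+\tau)t\).
\end{lemma}

\begin{proof}
Since \(\nm{x-y^*}=\eps\), every \(f\in\R^K\) satisfies
\begin{equation}\label{eq:expand}
G(f)=\ip{x-y^*}{y^*-\phi(f)}+\tfrac12\nm{\phi(f)-y^*}^2 .
\end{equation}
For \(f\in tV_c\), the first term is at least \(\gamma-t\dn{x-y^*}=\gamma(1-t/\cc_\phi)\ge0\). This gives the first claim.

Let \(\theta\coloneqq\min\{\tau,\gamma/(2Y^2)\}\le1\), so that \(G_*=\theta\gamma/16\). By \eqref{eq:expand},
\begin{align*}
G((1+\theta)f)&\le(1+\theta)\ip{x-y^*}{y^*-\phi(f)}-\theta\gamma+(1+\theta)^2\nm{\phi(f)-y^*}^2+\theta^2Y^2\\
&\le8G(f)-\theta\gamma/2 .
\end{align*}
So \((1+\theta)f\) is feasible when \(G(f)\le G_*\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}(i)]
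For \(j=0\) and for each completed stage, write
\[
G_j\coloneqq G(f_j),\qquad b_j\coloneqq\ell_{\lambda_j}(t_j),\qquad\sigma_j\coloneqq\dn{\lambda_j},\qquad\rho_j\coloneqq1-t_j/\cc_\phi .
\]
We have \(b_0=G_0=\gamma+Y^2/2>0\). If \(t_j\le\cc_\phi\) and stage \(j\ge1\) is completed, Lemma \ref{lem:ray} gives \(G_j>G_*\), and so \(b_j\ge\frac34G_j>0\). Also \(\ell_{\lambda_j}(\cc_\phi)\le G(f^*)=0\). By induction,
\[
\sigma_j>0\qquad\text{and}\qquad t_j<t_{j+1}=t_j+b_j/\sigma_j\le\cc_\phi .
\]
Thus the algorithm is well defined. By \eqref{eq:minorant} we have \(0<t_j\le a_0(\lambda_{j-1})/\sigma_{j-1}\), so any returned pair is a \(\tau\)-saddle point.

\textsf{Progress between stages.} If stage \(j+1\) is completed, then \(\ell_{\lambda_{j+1}}(t_j)\le G_j\). This reads
\[
\frac{b_{j+1}}{b_j}+\frac{\sigma_{j+1}}{\sigma_j}\le\frac{G_j}{b_j}\le\frac43 .
\]
As in \cite{ABDFR19}, it follows that \(b_{j+1}\sigma_{j+1}\le\frac49b_j\sigma_j\). Since \(G_0=b_0\), it also follows that \(\sigma_1\le\sigma_0\).

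Suppose that stage \(J\ge1\) is completed. Lemma \ref{lem:ray} gives \(\sigma_J\cc_\phi\ge b_J/\rho_J\ge\frac34\gamma\), and hence \(b_J\sigma_J\cc_\phi\ge\frac12\gamma G_*\). Since \(G_j\ge b_j\),
\begin{equation}\label{eq:growth}
G_j\sigma_j\cc_\phi\ge2^{J-j-1}\gamma G_*\qquad\text{for }1\le j\le J .
\end{equation}
Next, \eqref{eq:minorant} and \eqref{eq:expand} at the point \((1-\rho)f^*\) give
\begin{equation}\label{eq:parabola}
b_j+\sigma_j\cc_\phi(\rho-\rho_j)\le\gamma\rho+\tfrac12\rho^2Y^2\qquad\text{for }\rho\in[0,1].
\end{equation}

\textsf{The number of stages.} Put \(Q\coloneqq M/\sqrt{G_*}\le6T\). Since \(Y\le M\),
\[
\sigma_0\cc_\phi\le\cc_\phi\dn{x-y^*}+\cc_\phi\dn{y^*}\le\gamma+M^2 .
\]
As \(b_0\ge\gamma\), this yields \(\rho_1\le M^2/\gamma\). Then \eqref{eq:parabola} with \(j=1\) and \(\rho=\rho_1\) gives \(b_1\le\frac32M^2\), so \(G_1\le2M^2\). From \eqref{eq:growth} with \(j=1\), and \(G_*\le\gamma\), we get
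\[
2^J\le8Q^2(1+Q^2).
\]
Only \(O(1+Q)\) stages are therefore completed. From now on, \(J\ge0\) denotes their number.

\textsf{The cost of the stages.} If stage \(j\) continues beyond its \(k\)-th iteration, \eqref{eq:gap} shows that \(G(f)/4<2(LRt_j)^2/k^2\). At that moment \(G(f)>G_*\), and also \(G(f)\ge G_j\) if \(j\le J\). So stage \(J+1\) returns a pair within \(1+3Q\) iterations, and stage \(j\le J\) takes at most
\begin{equation}\label{eq:stage}
1+3Q\,\frac{t_j}{\cc_\phi}\Big(\frac{G_*}{G_j}\Big)^{1/2}
\end{equation}
iterations.

To sum these bounds, take \(\rho=\rho_j(2-\rho_j)\) in \eqref{eq:parabola}. Then \(\cc_\phi(\rho-\rho_j)=\rho_jt_j\). Using \(0<\rho_j\le G_j/\gamma\), we obtain
\[
\sigma_jt_j\le2\gamma+2\rho_jY^2\le2\gamma\,(1+G_j/d^2)\le4\gamma\,G_j/G_* .
\]
Together with \eqref{eq:growth}, this gives \((t_j/\cc_\phi)(G_*/G_j)^2\le8\cdot2^{j-J}\). We take fourth roots and use \(t_j\le\cc_\phi\) to bound \eqref{eq:stage} by \(1+6Q\,2^{(j-J)/4}\). The total number of iterations is thus \(J+1+O(Q)=O(1+T)\).
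\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}(ii)]
We combine a difference matrix with the resisting oracle technique of Nemirovski \cite{Nem92}; see also \cite{OX21}. Put
\[
\beta\coloneqq3\min\{d,\sqrt{dY\tau}\},\quad N\coloneqq\Big\lfloor\frac M{4\beta}\Big\rfloor,\quad\alpha\coloneqq\sqrt{Y^2-\beta^2},\quad d_1\coloneqq\frac{dY}\alpha .
\]
Then \(N\ge\lfloor T/24\rfloor\), and we may assume \(N\ge1\). The hypotheses give \(\alpha\ge4Y/5\) and \(d_1\le5d/4<\eps\).

\textsf{The instances.} Let \(\R^K=\R\times\R^{3N}\) and \(\HH=\R\times\R^{3N}\times\R\). Take \(c(f^0,f')\coloneqq\max\{|f^0|,\nm{f'}\}\), so that \(R=\sqrt2\), and let \(L\coloneqq M/\sqrt2\). Given orthonormal families \((e_i)_{i=1}^{2N}\) and \((v_i)_{i=1}^{2N}\) in \(\R^{3N}\), with \(e_{2N+1}\coloneqq0\), define
\begin{gather*}
A\coloneqq\frac L2\sum_{i=1}^{2N}(e_i-e_{i+1})\ip{v_i}{\cdot},\qquad b\coloneqq\frac\beta{\sqrt N}\sum_{i=1}^Ne_i,\\
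\phi(f^0,f')\coloneqq(\alpha f^0,\ Af',\ 0),\qquad x\coloneqq\Big(\alpha+d_1,\ b,\ \sqrt{\eps^2-d_1^2}\Big).
\end{gather*}
We fix \(e_i\) and \(v_i\) for \(i\le N\), so that \(x\) is fixed. We have \(\nm{\phi}\le L\), and the error constraint reads
\begin{equation}\label{eq:hard}
\big(d_1-\alpha(f^0-1)\big)^2+\nm{b-Af'}^2\le d_1^2 .
\end{equation}

This forces \(f^0\ge1\). The vector \(f'=\frac{2\beta}{L\sqrt N}\sum_{i=1}^{2N}\min\{i,N\}\,v_i\) solves \(Af'=b\), and its norm is at most \(4\beta N/M\le1\). Hence the LIP is strictly feasible, with \(\cc_\phi=1\) and \(y^*=(\alpha,b,0)\). Its parameters are the prescribed \(M\), \(Y\) and \(d\).

By \eqref{eq:hard}, a feasible point of cost at most \(1+\tau\) satisfies
\[
\nm{b-Af'}^2\le\min\{d_1^2,\ 2\alpha d_1\tau\}<\beta^2/2 .
\]
If \(\ip{v_{2N}}{f'}=0\), then \(\ip{b-Af'}{\sum_{i=1}^{2N}e_i}=\beta\sqrt N\), which gives \(\nm{b-Af'}^2\ge\beta^2/2\). So the algorithm fails whenever the \(\R^{3N}\)-block of its output is orthogonal to \(v_{2N}\).

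\textsf{The oracle.} We may assume that the algorithm makes exactly \(N-1\) queries, and we treat its output as query \(N\). Let \(z_k\) be the \(\R^{3N}\)-block of query \(k\). When it arrives, choose unit vectors \(e_{N+k}\) and \(v_{N+k}\), each orthogonal to the earlier members of its family and to \(z_1,\dots,z_k\). This is possible because there are at most \(3N-1\) conditions on each.

All \(e_i\) and \(v_i\) with \(i\ge N+k\) will then be orthogonal to \(z_k\). Hence \(Az_k\) and \(A^\top z_k\) are determined by the vectors already chosen, and all answers agree with the final map \(\phi\). By construction \(\ip{v_{2N}}{z_N}=0\), so the algorithm fails on this map.
\end{proof}

\section{Conclusion}

Strict feasibility can be removed from the min-max theory of Euclidean error constrained LIPs while keeping fixed domains and affine dependence on the measurement map. This takes exactly three bilinear terms, and it is impossible for general error norms. For strictly feasible problems, the deterministic dimension-free cost of an approximate saddle point is of order \(M/d+M/\sqrt{dY\tau}\). We have not determined which non-Euclidean error norms admit a saddle representation.

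\begin{thebibliography}{ABDFR19}

\bibitem[ABDFR19]{ABDFR19} A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander and S. Roy. Level-set methods for convex optimization. \emph{Math. Program.} 174, 2019. arXiv:1602.01506.

\bibitem[BF08]{BF08} E. van den Berg and M. P. Friedlander. Probing the Pareto frontier for basis pursuit solutions. \emph{SIAM J. Sci. Comput.} 31, 2008.

\bibitem[BW81]{BW81} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83, 1981.

\bibitem[CRPW12]{CRPW12} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.

\bibitem[CRT06]{CRT06} E. J. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.

\bibitem[Don06]{Don06} D. L. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory} 52, 2006.

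\bibitem[FMP14]{FMP14} M. P. Friedlander, I. Mac\^edo and T. K. Pong. Gauge optimization and duality. \emph{SIAM J. Optim.} 24, 2014.

\bibitem[Fre87]{Fre87} R. M. Freund. Dual gauge programs, with applications to quadratic programming and the minimum-norm problem. \emph{Math. Program.} 38, 1987.

\bibitem[Hu26]{Hu26} H. Hu. An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757, 2026.

\bibitem[Nem92]{Nem92} A. S. Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.

\bibitem[Nes05]{Nes05} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.

\bibitem[Ouy26]{Ouy26} Y. Ouyang. An \(O(1/T^3)\) algorithm for minimizing convex quadratic functions over the \(L_1\) ball. arXiv:2609.10314, 2026.

\bibitem[OX21]{OX21} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.

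\bibitem[Pat13]{Pat13} G. Pataki. Strong duality in conic linear programming: facial reduction and extended duals. arXiv:1301.7717, 2013.

\bibitem[Ram97]{Ram97} M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.} 77, 1997.

\bibitem[RFP10]{RFP10} B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} 52, 2010.

\bibitem[SC19]{SC19} M. R. Sheriff and D. Chatterjee. On convex duality of linear inverse problems. arXiv:1908.06065, 2019.

\bibitem[SC22]{SC22} M. R. Sheriff and D. Chatterjee. Novel min-max reformulations of linear inverse problems. \emph{J. Mach. Learn. Res.} 23, 2022. arXiv:2007.02448.

\bibitem[SRM22]{SRM22} M. R. Sheriff, F. F. Redel and P. Mohajerin Esfahani. Fast algorithm for constrained linear inverse problems. arXiv:2212.01068, version of January 2024.

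\bibitem[ZL22]{ZL22} Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, version of August 2026.

\end{thebibliography}

\end{document}
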